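\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sat}{sat}

\title{\huge Solvability of Exponential and Calibration-Robust Nash Equilibrium Seeking by Smooth Controllers for Analytic Minimum-Phase Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Internal-model designs for Nash equilibrium (NE) seeking with nonlinear agents usually assume that the steady-state input is a polynomial in the exosystem state. We determine how far this assumption can be relaxed. The agents are real-analytic, lower-triangular and minimum-phase, the exosystem is known, linear and neutrally stable, and the game is smooth and strongly monotone with Lipschitz gradients. The controller must be $C^\infty$, finite-dimensional, time-invariant and exponentially stabilizing. It must also tolerate sufficiently small gain and offset errors in the actuators and in all sensors except those of the strategies. We prove that such a controller exists if and only if the steady-state input of every agent has finitely many harmonics. Necessity holds even for local and centralized controllers, while sufficiency is attained semi-globally by distributed output feedback over a connected graph. For agents that are minimum-phase for every exosystem, we then prove a dichotomy. Either the steady-state input is produced by a polynomial cascade of stable linear filters, and the condition holds for all exosystems, or the condition fails for almost all frequencies once the disturbance has sufficiently many tones.
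\end{abstract}

\section{INTRODUCTION}

In distributed NE seeking, the players of a noncooperative game exchange data with their neighbors until none of them can gain by changing its own strategy. When strategies can be assigned at will and the game is strongly monotone, gradient play combined with consensus solves this problem at an exponential rate \cite{gadjov,ye}.

The strategy of a physical agent is the output of a dynamical system that is exposed to disturbances. This case has been treated for multi-integrators \cite{romano}, linear agents \cite{guo,wangdata} and nonlinear agents of relative degree one \cite{zhang}. Li and Tang \cite{litang} treated uncertain lower-triangular agents of any relative degree, by combining a reference signal generator with linear internal models. They assume that the steady-state input and the steady-state values of the measured states are polynomials in the exosystem state. Two questions arise. Is an assumption of this kind a limitation of the method or of the problem? And which agents satisfy it?

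The assumption comes from nonlinear output regulation, where it has been used since \cite{khalil,huang95} and is still used today \cite{wangguay}. It is essentially equivalent to the existence of a \emph{linear} internal model \cite{huang01}. However, the necessary and sufficient condition of \cite{bdik} only asks for an immersion into a possibly nonlinear system, and nonlinear internal models do handle some non-polynomial plants \cite{huangchen,byrnes}. If the controller is only required to be continuous, no immersion is needed \cite{mpi}. On the negative side, \cite{bin} gives a plant for which no smooth finite-dimensional regulator withstands all small continuous perturbations, and \cite{zha} finds obstructions for linear internal models of linear time-varying plants. To our knowledge, it was not known that a polynomial-type condition can be necessary for all smooth nonlinear controllers under finite-dimensional uncertainty, nor which plants satisfy it for all exosystems.

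We answer both questions for real-analytic minimum-phase agents with a known, neutrally stable linear exosystem. We consider finite-dimensional time-invariant controllers that stabilize exponentially and tolerate small calibration errors, that is, constant gain and offset errors in the actuators and in the sensors other than those of the strategies. The contributions are as follows.

First, we show that every such controller of class $C^k$ contains a linear internal model. For each agent separately, its linearization has an eigenvector for every harmonic generated by the terms of degree $1,\dots,k$ of the steady-state input. This holds even for a centralized controller that senses all plant and exosystem states.

Second, for smooth strongly monotone games with Lipschitz gradients, we show that such a controller of class $C^\infty$ exists if and only if every steady-state input has finitely many harmonics. In that case the problem is solved semi-globally, over any connected graph, by gradient play and a linear output-feedback law with one saturation.

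Third, for agents that are minimum-phase for every exosystem, we show that this condition holds for all exosystems if and only if the map from the disturbance to the steady-state input is a polynomial cascade of stable linear filters. Any other agent violates it for almost all frequencies once there are enough tones. Under a polynomial growth condition, we give an explicit number of tones.

Section \ref{sec:form} contains preliminaries and the problem. Section \ref{sec:frame} develops the tools, and Section \ref{sec:main} proves the main results. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

\section{PRELIMINARY AND FORMULATION}
\label{sec:form}

This section fixes the notation, records a high-gain lemma and states the problem.

\subsection{Mathematical Preliminary}

We write $\imath$ for the imaginary unit, $\mathbf e_i$ for the $i$-th unit vector, $\col\{\cdot\}$ for stacking, $D^+$ for the upper Dini derivative, and $\bar{\mathbb Q}_R^n=[-R,R]^n$. Smooth means $C^\infty$. A box is a product of compact intervals, which may be single points. Vector fields act on functions as derivations, $(\ad V)W=[V,W]=VW-WV$, and $e^{tV}$ is the flow of $V$. A linear operator is locally nilpotent if every vector is annihilated by some power of it.

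Consider $\dot X=A(X,\mu)$ with $A(0,\mu)=0$, where $\mu$ follows a smooth flow on a compact invariant set $\mathbb M$. The origin is \emph{exponentially stable on} a compact set $K$ if there are $C,\alpha>0$ such that $\|X(t)\|\le Ce^{-\alpha t}\|X(0)\|$ for all $\mu(0)\in\mathbb M$ and all $X(0)$ in a neighborhood of $K\cup\{0\}$. The next lemma is a version of the standard semi-global tools of \cite{teel}.

\begin{lemma}
\label{lem:fast}
Consider
\[
\dot X=A_\kappa(X,Y,\mu),\qquad \dot Y=\kappa H(Y,\mu)+B_\kappa(X,Y,\mu).
\]
Let $A_\kappa$, $B_\kappa$ and $H$ vanish at $(X,Y)=0$ and be Lipschitz in $(X,Y)$ on compact sets, uniformly in $\mu$ and $\kappa\ge1$. Suppose that $D^+|Y|\le-c|Y|$ along $H$, for some norm $|\cdot|$ and some $c>0$. Suppose also that the reduced system $\dot X=A_\kappa(X,0,\mu)$ does not depend on $\kappa$ and is exponentially stable on $K$. Then, for every compact $K'$ and all large $\kappa$, the origin is exponentially stable on $K\times K'$.
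\end{lemma}

\emph{Proof:}
Let $\alpha$ be the decay rate of the reduced system, and put $V(X,\mu)=\sup_{t\ge0}e^{\alpha t/2}\|X(t)\|\in[0,\infty]$ along its solution from $(X,\mu)$. The sublevel sets of $V$ are compact and lie in the domain of attraction, which is open. On each compact subset of this domain $\|X(t)\|\le C'e^{-\alpha t}\|X\|$, so the supremum is attained in a bounded time interval. Hence $V$ is locally Lipschitz in $X$ there, $\|X\|\le V\le C'\|X\|$, and $V$ decays at the rate $\alpha/2$ along the reduced system.

Choose $c_0$ larger than $V$ on $K\times\mathbb M$ and larger than $|Y|$ on $K'$. On $\{V\le c_0+1,\ |Y|\le c_0\}$ we have
\[
D^+V\le-\tfrac\alpha2V+C|Y|,\qquad D^+|Y|\le-c\kappa|Y|+C(V+|Y|)
\]
with $C$ independent of $\kappa$. For large $\kappa$, $|Y|$ cannot cross $c_0$, while $W=V+\kappa^{-1/2}|Y|$ starts below $c_0+1$ and satisfies $D^+W\le-\alpha W/4$. The claim follows.
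$\hfill\blacksquare$

\subsection{Problem Statement}

Agent $i\in\mathcal I=\{1,\dots,N\}$ is described by
\begin{equation}
\label{agent}
\begin{aligned}
\dot z_i&=f_{0i}(z_i,x_{1i},d,w)\\
\dot x_{qi}&=f_{qi}(z_i,x_{1i},\dots,x_{qi},d,w)+x_{(q+1)i},\quad q=1,\dots,r
\end{aligned}
\end{equation}
with states $z_i\in\mathbb R^{n_{z_i}}$ and $x_i=\col\{x_{1i},\dots,x_{ri}\}\in\mathbb R^r$, input $u_i=x_{(r+1)i}$ and strategy $y_i=x_{1i}$. The functions $f_{0i},\dots,f_{ri}$ are real-analytic, and the uncertain parameter $w$ lies in a box $\mathbb W$. The disturbance $d\in\mathbb R^\ell$ is generated by
\begin{equation}
\label{exo}
\dot v=Sv,\qquad d=Ev,\qquad v\in\mathbb R^{n_v}.
\end{equation}
Throughout the paper, an \emph{exosystem} is a pair $(S,E)$ in which $S$ is diagonalizable over $\mathbb C$ with eigenvalues on the imaginary axis. The model of \cite{litang} corresponds to $E=I$.

Agent $i$ has a cost $J_i(y)$, where $y=\col\{y_1,\dots,y_N\}$, and communicates over an undirected graph $\mathcal G$. Let $F(y)=\col\{\nabla_iJ_i(y)\}_{i\in\mathcal I}$, where $\nabla_i=\partial/\partial y_i$. A profile $p^*$ is an NE if each $p_i^*$ minimizes $J_i(\cdot,p^*_{-i})$. We fix a box $\mathbb P=\mathbb P_1\times\dots\times\mathbb P_N$, and call the game \emph{admissible} if the costs are smooth, $F$ is strongly monotone and globally Lipschitz, and the unique NE $p^*$ lies in $\mathbb P$.

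Let $\chi=\col\{z_1,x_1,\dots,z_N,x_N,v\}$ and $u=\col\{u_1,\dots,u_N\}$. We allow any finite-dimensional controller
\begin{equation}
\label{control}
\dot\varrho=\Xi_1(\varrho,y,\hat\chi),\qquad \hat u=\Xi_2(\varrho,y,\hat\chi),
\end{equation}
which may depend on the game in any way. The readings $\hat\chi$ and the commands $\hat u$ are related to the true signals by
\begin{equation}
\label{calib}
\col\{\hat\chi,\hat u\}=\Lambda\col\{\chi,u\}+\delta,\qquad \Lambda={\rm diag}(\lambda),
\end{equation}
where the constant vectors $\lambda$ and $\delta$ are unknown. We denote their entries for $u_i$ by $\lambda_i$ and $\delta_i$, so that $u_i=(\hat u_i-\delta_i)/\lambda_i$. The \emph{calibration error} is $\|\Lambda-I\|+\|\delta\|$. The state of (\ref{agent}) and (\ref{control}) is denoted by $x_c\in\mathbb R^{n_c}$.

\begin{definition}
\label{def:local}
A $C^1$ controller (\ref{control}) is a \emph{local solution} at $w$ if the following conditions hold.
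\begin{enumerate}[a)]
\item For $v=0$ and exact calibration, the closed loop has an equilibrium $x_c^0$ with a Hurwitz Jacobian.
\item There is $\varepsilon_0>0$ such that $y(t)\to p^*$ whenever $\|x_c(0)-x_c^0\|$, $\|v(0)\|$ and the calibration error are below $\varepsilon_0$.
\end{enumerate}
\end{definition}

\begin{problem}
\label{prb}
Given an admissible game, $R>0$ and a compact set $\mathbb V_0$, find a smooth controller (\ref{control}) and $\varepsilon_0>0$ such that
\begin{enumerate}[a)]
\item the controller is a local solution at every $w\in\mathbb W$;
\item for all $w\in\mathbb W$, $v(0)\in\mathbb V_0$, $x_c(0)\in\bar{\mathbb Q}_R^{n_c}$ and calibration errors below $\varepsilon_0$, the state $x_c(t)$ is bounded on $[0,\infty)$ and $y(t)\to p^*$.
\end{enumerate}
\end{problem}

\begin{remark}
Problem \ref{prb} adds two requirements to the problem of \cite{litang}: exponential stability, and a calibration margin, which may be arbitrarily small. Our negative results use both. They say nothing about controllers that lack either property, or that are time-varying or not $C^1$. The strategies $y$ are measured exactly, since an unknown offset there would shift the limit of $y$. The distributed controllers of \cite{litang} are special cases of (\ref{control}).
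\end{remark}

\section{GENERAL FRAMEWORK}
\label{sec:frame}

We first define the harmonics of an agent, and construct a controller for the case where they are finite in number. We then study the inverse system, which generates them.

\subsection{Steady State and Harmonics}

Let $\Theta_i=\mathbb P_i\times\mathbb W$, with elements $\theta=(p,w)$.

\begin{assumption}
\label{ass:graph}
The graph $\mathcal G$ is connected.
\end{assumption}

\begin{assumption}
\label{ass:mp}
For each $i\in\mathcal I$, there is a function $\mathbf z_i(v,\theta)$, real-analytic near $\mathbb R^{n_v}\times\Theta_i$, such that $(\partial\mathbf z_i/\partial v)Sv=f_{0i}(\mathbf z_i,p,Ev,w)$. Moreover, for $(v,\theta)$ in any compact invariant subset of $\mathbb R^{n_v}\times\Theta_i$, the origin of
\[
\dot{\bar z}_i=f_{0i}(\bar z_i+\mathbf z_i,p,Ev,w)-f_{0i}(\mathbf z_i,p,Ev,w)
\]
is exponentially stable on every compact set.
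\end{assumption}

Assumption \ref{ass:mp} is the analytic form of the minimum-phase condition in \cite{litang}, imposed for all $p\in\mathbb P_i$. It says that the zero dynamics is globally asymptotically and locally exponentially stable. It holds for every exosystem if, for instance,
\begin{equation}
\label{contr}
\partial f_{0i}/\partial z_i+(\partial f_{0i}/\partial z_i)^\top\le-cI,\qquad c>0.
\end{equation}
Indeed, the zero dynamics then has a unique solution bounded on $\mathbb R$, which attracts all others exponentially. It is analytic in $(v,\theta)$ by the implicit function theorem in the space of bounded $C^1$ functions with bounded derivative.

Put $\mathbf x_{1i}=p$ and
\[
\mathbf x_{(q+1)i}=(\partial\mathbf x_{qi}/\partial v)Sv-f_{qi}(\mathbf z_i,\mathbf x_{1i},\dots,\mathbf x_{qi},Ev,w),\qquad q=1,\dots,r.
\]
The steady-state input is $\mathbf u_i(v,\theta)=\mathbf x_{(r+1)i}$. Let $\mathbf u_{ij}$ be the homogeneous term of degree $j$ in its Taylor series at $v=0$. Each $\mathbf u_{ij}(e^{St}v,\theta)$ is a trigonometric polynomial in $t$.

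\begin{definition}
$\Omega_i^k(\theta)$ is the set of all $\nu\in\mathbb R$ such that $e^{\imath\nu t}$ occurs in $\mathbf u_{ij}(e^{St}v,\theta)$ for some $v$ and some $1\le j\le k$. The \emph{harmonics} of agent $i$ at $\theta$ are the elements of $\Omega_i(\theta)=\bigcup_k\Omega_i^k(\theta)$.
\end{definition}

\begin{lemma}
\label{lem:unif}
Let Assumption \ref{ass:mp} hold, and let $\Omega_i(\theta)$ be finite for every $\theta\in\Theta_i$. Then $\bar\Omega_i=\{0\}\cup\bigcup_{\theta\in\Theta_i}\Omega_i(\theta)$ is finite, and the real polynomial $\pi_i(s)=\prod_{\nu\in\bar\Omega_i}(s-\imath\nu)$ satisfies
\begin{equation}
\label{annih}
\pi_i({\rm d}/{\rm d}t)\,\mathbf u_i(e^{St}v,\theta)=0,\qquad v\in\mathbb R^{n_v},\ \theta\in\Theta_i.
\end{equation}
\end{lemma}

\emph{Proof:}
All harmonics lie in the countable group generated by the frequencies of $S$. For a finite subset $\Omega$ of this group, $\{\theta:\Omega_i(\theta)\subset\Omega\}$ is the common zero set of a family of analytic functions. These countably many closed sets cover $\Theta_i$. By Baire's theorem one of them has relative interior, and by analyticity it equals $\Theta_i$. Thus $\bar\Omega_i$ is finite. It is symmetric because $\mathbf u_i$ is real. The left side of (\ref{annih}) is analytic in $v$ and has zero Taylor series at $v=0$.
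$\hfill\blacksquare$

\subsection{Reference Signal Generator and Internal Model}

We use the generator of \cite{gadjov,litang}. Agent $i$ keeps an estimate $\mathbf p_i\in\mathbb R^N$ of the NE, whose $i$-th entry is denoted by $p_i$, and runs
\begin{equation}
\label{gen}
\dot{\mathbf p}_i=-\gamma_1\nabla_iJ_i(\mathbf p_i)\,\mathbf e_i-\gamma_1\gamma_2\sum\nolimits_{j\in\mathcal I_i}(\mathbf p_i-\mathbf p_j),
\end{equation}
where $\mathcal I_i$ is its neighbor set. Let $\tilde{\mathbf p}=\col\{\mathbf p_i-p^*\}_{i\in\mathcal I}$. For an admissible game, a connected graph and sufficiently large $\gamma_2$, there is $\beta_0>0$, independent of $\gamma_1$, such that
\begin{equation}
\label{genrate}
D^+\|\tilde{\mathbf p}\|\le-\beta_0\gamma_1\|\tilde{\mathbf p}\|;
\end{equation}
see \cite{gadjov} and \cite[Lemma 1]{litang}. We fix such a $\gamma_2$.

Suppose that $\bar\Omega_i$ is finite. Take a controllable single-input pair $(M_i,G_i)$ of order $|\bar\Omega_i|$ with $M_i$ Hurwitz, and a row $\Psi_i$ such that $M_i+G_i\Psi_i$ has characteristic polynomial $\pi_i$. The local controller is
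\begin{equation}
\label{law}
\begin{aligned}
\dot\eta_i&=M_i\eta_i+G_i\hat u_i\\
\dot{\hat e}_{qi}&=\hat e_{(q+1)i}+\tbinom rq\kappa_{3i}^{q}\,(y_i-p_i-\hat e_{1i}),\quad q=1,\dots,r\\
\hat u_i&=\Psi_i\eta_i-\sat_i\Big(\kappa_{2i}\sum\nolimits_{q=1}^r\tbinom{r-1}{q-1}\kappa_{1i}^{r-q}\,\hat e_{qi}\Big),
\end{aligned}
\end{equation}
where $\hat e_{(r+1)i}=0$, and $\sat_i$ is a bounded smooth function that equals the identity on a large interval. This combination of a linear internal model with a saturated high-gain observer follows \cite{khalil,serrani}. It does not use $\hat\chi$.

\subsection{Inverse System}

Fix $i$ and $\theta$, and let Assumption \ref{ass:mp} hold. When $y_i\equiv p$, the equations (\ref{agent}) express $u_i$ as an analytic function of
\[
\zeta=\col\{z_i-\mathbf z_i(0,\theta),d,\dot d,\dots,d^{(r-1)}\}\in\mathbb R^n,\qquad n=n_{z_i}+\ell r.
\]
With the new input $\tilde d=({\rm d}/{\rm d}t+1)^rd$, we obtain the \emph{inverse system}
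\begin{equation}
\label{inv}
\dot\zeta=f(\zeta)+\sum\nolimits_{l=1}^\ell\tilde d_l\,g_l(\zeta),\qquad u_i=h(\zeta).
\end{equation}
Here $f(0)=0$, and $A=(\partial f/\partial\zeta)(0)$ is block triangular and Hurwitz. The rest of this subsection applies to any analytic system (\ref{inv}) with $f(0)=0$ and $A$ Hurwitz.

Let $\mathcal O$ be the ring of complex analytic germs at $0\in\mathbb C^n$, and let $\mathcal V$ be a complex linear space of analytic vector fields near $0$. An \emph{input in} $\mathcal V$ is a finite sum $U=\sum_ja_jV_j$ with $V_j\in\mathcal V$. Each amplitude $a_j$ is a formal variable and carries an indeterminate exponent $s_j$, with repeated exponents allowed. One may think of $a_j$ as a multiple of $e^{s_jt}$. The \emph{response} to $U$ is the formal power series $X(a)$, without constant term, that solves
\begin{equation}
\label{resp}
\mathcal DX=f(X)+U(X),\qquad \mathcal D=\sum\nolimits_js_ja_j\,\partial/\partial a_j.
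\end{equation}
For a multi-index $\mathbf k$, (\ref{resp}) expresses $\big((\mathbf k\cdot s)I-A\big)X_{\mathbf k}$ as a polynomial in coefficients of lower degree. Hence $X$ exists and is unique. Its coefficients are rational in $s$, and their denominators are products of the determinants $\det\big((\mathbf k\cdot s)I-A\big)$. In particular, $s$ may be specialized to imaginary values. By uniqueness, the Taylor series of the steady state for any exosystem, in coordinates that diagonalize $S$, is such a specialization.

Define
\[
\mathcal P(\mathcal V)=\{\varphi\in\mathcal O:\ \varphi(X)\text{ is a polynomial in $a$ for every input in }\mathcal V\}.
\]
The degree is allowed to depend on the input. Let $\mathcal V_0={\rm span}\{g_1,\dots,g_\ell\}$, and let $X^{(m)}$ be the response to $\sum_{j=1}^m\sum_{l=1}^\ell a_{jl}g_l$, where $a_{jl}$ has exponent $s_j$. Every response to an input in $\mathcal V_0$ is obtained from some $X^{(m)}$ by a linear substitution of amplitudes. Finally, put $I_m=\{\varphi\in\mathcal O:\varphi(X^{(m)})=0\}$.

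\begin{lemma}
\label{lem:tone}
The following statements hold.
\begin{enumerate}[a)]
\item Let $X$ and $X^+$ be the responses to $U$ and $U+bV$, where the amplitude $b$ has a new exponent $\sigma$. If $\varphi(X^+)$ is a polynomial, then all $(V^l\varphi)(X)$, $l\ge0$, are polynomials, and only finitely many are nonzero. If $\varphi(X^+)=0$, all of them are zero.
\item $I_m=I_n$ for all $m\ge n$, and this ideal is invariant under $f,g_1,\dots,g_\ell$.
\end{enumerate}
\end{lemma}

\emph{Proof:}
a) Put $Y(a,b)=X^+(a,\sigma b)$. The coefficient of $a^{\mathbf k}b^l$ satisfies
\[
\big((\mathbf k\cdot s+l\sigma)I-A\big)Y_{\mathbf k,l}=[f(Y)-AY+U(Y)]_{\mathbf k,l}+\sigma[V(Y)]_{\mathbf k,l-1}.
\]
By induction on the degree, all coefficients converge as $\sigma\to\infty$. The limit solves $\partial Y/\partial b=V(Y)$ with $Y(a,0)=X(a)$. Thus $\varphi(Y)$ converges coefficientwise to $\sum_l b^l(V^l\varphi)(X)/l!$, which proves a).

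b) The $I_m$ are prime ideals, they decrease with $m$, and $I_0$ is the maximal ideal. Since $\mathcal O$ has Krull dimension $n$, we have $I_m=I_{m+1}=:I$ for some $m\le n$. By a), $I$ is invariant under each $g_l$. The identity
\begin{equation}
\label{chain}
\mathcal D\,\varphi(X)=(f\varphi)(X)+(U\varphi)(X)
\end{equation}
shows that it is invariant under $f$ as well.

It remains to show that $I\subset I_{m'}$ for every $m'$. Otherwise, choose a monomial of least degree whose coefficient $c(\varphi)$ in $\varphi(X^{(m')})$ is nonzero for some $\varphi\in I$. This degree is positive, so the exponent $\tau$ of the monomial is a nonzero linear form in $s$. By (\ref{chain}) and minimality, $c(f\varphi)=\tau c(\varphi)$ on $I$. But $c(\varphi)$ depends only on a finite jet of $\varphi$, and $f$ acts on such jets as a complex matrix. If $\pi$ is its characteristic polynomial, then $\pi(\tau)c(\varphi)=0$ on $I$. As $\pi(\tau)\ne0$, this is a contradiction.
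$\hfill\blacksquare$

A \emph{polynomial cascade} is a system with finitely many scalar complex states
\begin{equation}
\label{casc}
\dot\xi_j=\beta_j\xi_j+Q_j(\xi_1,\dots,\xi_{j-1},\tilde d),\qquad u_i=Q_0(\xi),
\end{equation}
where ${\rm Re}\,\beta_j<0$, all $Q_j$ are polynomials, and $Q_j(0)=0$ for $j\ge1$. The next lemma is the main algebraic step of the paper.

\begin{lemma}
\label{lem:rigid}
If $h(X^{(m)})$ is a polynomial for every $m$, then there is a polynomial cascade whose formal output response to every $m$-tone input equals $h(X^{(m)})$.
\end{lemma}

\emph{Proof:}
The proof has five steps.

\emph{Step 1:} Pass to a minimal realization.

Restrict (\ref{inv}) to the integral manifold through $0$ of the Lie algebra generated by $f$ and the $g_l$, which exists by analyticity \cite{nagano}. On this manifold, the differentials of $h$ and of its iterated Lie derivatives span a codistribution that is invariant under the flows, and hence has constant rank. Factor out its leaves as in \cite{hermann}. These operations preserve all $h(X^{(m)})$, by uniqueness in (\ref{resp}), and they keep $A$ Hurwitz. We retain the notation for the reduced system.

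Let $\mathfrak L$ be the smallest complex Lie algebra that contains $\mathcal V_0$ and is invariant under $\ad f$. Since $f(0)=0$, the values of $\mathfrak L$ at $0$ now span $\mathbb C^n$. Moreover, among $h$ and its iterated Lie derivatives along $f,g_1,\dots,g_\ell$ there are local coordinates $\varphi_1,\dots,\varphi_n$. We also have $I_n=0$. Indeed, $I_n$ is a proper ideal invariant under $\mathfrak L$, and the vanishing order of any nonzero germ that vanishes at $0$ is lowered by some field in $\mathfrak L$.

\emph{Step 2:} Show that admissible input fields are locally nilpotent.

Call a space $\mathcal V$ with $\mathcal V_0\subset\mathcal V\subset\mathfrak L$ \emph{tame} if $h\in\mathcal P(\mathcal V)$. By hypothesis, $\mathcal V_0$ is tame. Each input involves finitely many fields, so the union of a chain of tame spaces is tame. Let $\mathcal V$ be a maximal tame space, and put $\mathcal P=\mathcal P(\mathcal V)$.

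By Lemma \ref{lem:tone}a) and (\ref{chain}), $\mathcal P$ is invariant under $\mathcal V$ and $f$. It is therefore invariant under $\mathfrak L$, and it contains $\varphi_1,\dots,\varphi_n$. Lemma \ref{lem:tone}a) with $X=X^{(n)}$, together with $I_n=0$, shows that every $V\in\mathcal V$ is locally nilpotent on $\mathcal P$. For $Z\in\mathbb Cf+\mathfrak L$,
\[
\big((\ad V)^kZ\big)\varphi_j=\sum\nolimits_{l=0}^k(-1)^l\tbinom kl\,V^{k-l}ZV^l\varphi_j.
\]
Only finitely many of the functions $ZV^l\varphi_j\in\mathcal P$ are nonzero, so the sum vanishes for large $k$. Since the $\varphi_j$ are coordinates, $\ad V$ is locally nilpotent on $\mathbb Cf+\mathfrak L$.

\emph{Step 3:} Average over a fast tone.

Add amplitudes $b_+,b_-$ with exponents $\sigma,-\sigma$, and let $\mathcal D'$ be the corresponding extension of $\mathcal D$. We may use as an input any $\mathcal V$-valued polynomial in $(a,b_+,b_-)$ without constant term. Its response is obtained from an ordinary response by substituting monomials for the amplitudes, and their exponents for the $s_j$. No denominator becomes identically zero, because $A$ is invertible. Hence the elements of $\mathcal P$ remain polynomials on such responses.

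Let $V\in\mathcal V$. Let $\psi$ be a scalar polynomial and $U$ a $\mathcal V$-valued polynomial in $(a,b_+,b_-)$, both without constant term and with coefficients independent of the exponents. Let $X$ be the response to $U+(\mathcal D'\psi)V$, and put $Y=e^{-\psi V}(X)$. The chain rule gives
\begin{equation}
\label{gauge}
\mathcal D'Y=Z(Y),\qquad Z=e^{\psi\ad V}(f+U).
\end{equation}
By Step 2, $Z$ is a polynomial in $(a,b_+,b_-)$, and so is $h(Y)=\sum_l(-\psi)^l(V^lh)(X)/l!$.

In (\ref{gauge}), the coefficient of $a^{\mathbf k}b_+^jb_-^l$ is obtained from those of lower degree by inverting $(\mathbf k\cdot s+(j-l)\sigma)I-A$. By induction, it converges as $\sigma\to\infty$, and the limit is zero if $j\ne l$. Let $\langle\cdot\rangle$ delete all monomials with $j\neq l$. The limit $\bar Y$ is a series in $a$ and $b_+b_-$, it solves $\mathcal D\bar Y=\langle Z\rangle(\bar Y)$, and $h(\bar Y)$ is a polynomial.

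Suppose that $\langle Z\rangle=f$ at $a=0$. Then the coefficient of each $a^{\mathbf k}$ in $\bar Y$ is a polynomial in $b_+b_-$, and we may set $b_+b_-=1$. From now on, $\langle\cdot\rangle$ includes this substitution. We conclude that $h$ is a polynomial on the response to $\langle Z\rangle-f$.

\emph{Step 4:} Show that $\mathcal V=\mathfrak L$.

For any field $V'$, an input in $\mathcal V+\mathbb CV'$ has the form $U_0+cV'$, where $U_0$ is an input in $\mathcal V$ and $c$ is a linear form in $a$. Given $V,W\in\mathcal V$, apply Step 3 with $\psi=b_+$ and $U=U_0+cb_-W$. Then
\[
\langle Z\rangle=f+U_0+c[V,W].
\]
Thus $\mathcal V+\mathbb C[V,W]$ is tame. By maximality, $\mathcal V$ is a Lie algebra.

Next, take $U=\sum_{l\ge0}(-c\ad V)^lU_0$. This sum is finite and $\mathcal V$-valued, and $(1+c\ad V)U=U_0$. Choose $K\ge1$ with $(\ad V)^{K+1}(f+U)=0$, and put
\[
\psi=b_++\sum\nolimits_{l=1}^Kc_l\,b_-^{\,l-1}.
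\]
The average $\langle\psi^l\rangle$ is the coefficient of $t^l$ in $(1+\sum_jc_jt^j)^l$. For $l\le K$, it equals $lc_l$ plus a polynomial in $c_1,\dots,c_{l-1}$ without constant term. We can therefore choose the $c_l$ recursively, as polynomials in $c$ without constant term, so that $\langle\psi\rangle=c$ and $\langle\psi^l\rangle=0$ for $2\le l\le K$. Then
\[
\langle Z\rangle=(1+c\ad V)(f+U)=f+U_0+c[V,f].
\]
By maximality, $[V,f]\in\mathcal V$. Hence $\mathcal V=\mathfrak L$, and Step 2 applies to every element of $\mathfrak L$.

\emph{Step 5:} Construct the cascade coordinates.

The subalgebra $\mathfrak L_0=\{V\in\mathfrak L:V(0)=0\}$ has codimension $n$ and is invariant under $\ad f$. Suppose that $\mathfrak L_{j-1}\supset\mathfrak L_0$ is a proper subalgebra invariant under $\ad f$. It acts by nilpotent maps on the finite-dimensional space $\mathfrak L/\mathfrak L_{j-1}$. By Engel's theorem, these maps have a nonzero common kernel, and by the Jacobi identity this kernel is invariant under $\ad f$. An eigenvector of $\ad f$ in the kernel gives $V_j\notin\mathfrak L_{j-1}$ with
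\begin{equation}
\label{flag}
[V_j,\mathfrak L_{j-1}]\subset\mathfrak L_{j-1},\qquad [V_j,f]\in\beta_jV_j+\mathfrak L_{j-1}.
\end{equation}
Put $\mathfrak L_j=\mathfrak L_{j-1}+\mathbb CV_j$ and continue until $\mathfrak L_n=\mathfrak L$. Define $\Phi_0=0$ and $\Phi_j(\xi_1,\dots,\xi_j)=e^{\xi_jV_j}(\Phi_{j-1})$. The vectors $V_j(0)$ form a basis, so $\Phi_n$ is a local chart.

We claim that, for $\epsilon\in\mathbb C$ and $V\in\mathfrak L_j$, the field $\epsilon f+V$ is $\Phi_j$-related to a field on $\mathbb C^j$ whose $l$-th component is $\epsilon\beta_l\xi_l$ plus a polynomial in $\xi_{l+1},\dots,\xi_j$. For $j=0$, this says that the field vanishes at $0$. For $j\ge1$, (\ref{flag}) and local nilpotency give
\[
e^{\xi_j\ad V_j}(\epsilon f+V)=(c+\epsilon\beta_j\xi_j)V_j+\epsilon f+\sum\nolimits_k\xi_j^kW_k,
\]
where $c\in\mathbb C$, the sum is finite, and $W_k\in\mathfrak L_{j-1}$. The left side is the pullback of $\epsilon f+V$ by $e^{\xi_jV_j}$. The first term on the right gives the $j$-th component, and the induction hypothesis, applied to $f$ and the $W_k$, gives the others. This proves the claim.

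For $j=n$, the claim shows that (\ref{inv}) has the form (\ref{casc}) in the chart $\Phi_n$, after reversing the order of the coordinates. The $\beta_j$ are the eigenvalues of $A$. Finally,
\[
h(\Phi_n(\xi))=\sum\nolimits_{k_1,\dots,k_n}\frac{\xi_1^{k_1}\cdots\xi_n^{k_n}}{k_1!\cdots k_n!}\,\big(V_1^{k_1}\cdots V_n^{k_n}h\big)(0)
\]
is a polynomial, since each $V_j$ is locally nilpotent on $\mathcal P$.
$\hfill\blacksquare$

\begin{remark}
Crouch \cite{crouch} showed that a realizable \emph{finite} Volterra series has a cascade realization. Lemma \ref{lem:rigid} starts from a weaker hypothesis: the degree may grow arbitrarily with the number of tones, and finiteness of the Volterra series is part of the conclusion. The relation between Volterra kernels and harmonics is classical \cite{boyd}. Steps 3 and 4 adapt the idea of Lie saturation from controllability theory \cite{jurdjevic}, and the chart in Step 5 is of Wei--Norman type \cite{wei}.
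\end{remark}

\section{MAIN RESULTS}
\label{sec:main}

We begin by showing that a calibration margin forces a linear internal model.

\begin{theorem}
\label{thm:imp}
Let Assumption \ref{ass:mp} hold, and let $1\le k<\infty$. Suppose that a $C^k$ controller (\ref{control}) is a local solution at $w\in\mathbb W$ for an admissible game. Let $A_c=\partial\Xi_1/\partial\varrho$ and $C_c=\partial\Xi_2/\partial\varrho$ at the equilibrium, and put $\theta_i=(p_i^*,w)$. Then, for every $i\in\mathcal I$ and $\nu\in\Omega_i^k(\theta_i)$, there is a complex vector $\rho_{i\nu}$ such that
\begin{equation}
\label{eig}
A_c\rho_{i\nu}=\imath\nu\rho_{i\nu},\qquad C_c\rho_{i\nu}=\mathbf e_i.
\end{equation}
In particular, $\dim\varrho\ge\sum_{i\in\mathcal I}|\Omega_i^k(\theta_i)|$.
\end{theorem}

\emph{Proof:}
The proof has three steps.

\emph{Step 1:} Construct small steady-state solutions.

Definition \ref{def:local}b), applied to the constant solution, gives $y=p^*$ at $x_c^0$. By Assumption \ref{ass:mp}, the values $\chi^0,u^0$ of $\chi,u$ at $x_c^0$ are the steady-state values for $v=0$. Let $\lambda$ range over a small open neighborhood of $(1,\dots,1)$, and choose $\delta=(I-\Lambda)\col\{\chi^0,u^0\}$. Then $x_c^0$ remains an equilibrium with a Hurwitz Jacobian.

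Fix $\lambda$ and $v$, and start the closed loop at $x_c^0$ with exosystem state $\varepsilon v$. For small $\varepsilon>0$, the solution stays within $O(\varepsilon)$ of $x_c^0$, and $y(t)\to p^*$. Choose $t_j\to\infty$ with $e^{St_j}\to I$. A subsequence of the translates $x_c(\cdot+t_j)$ converges to a solution defined on $\mathbb R$. This solution lies within $O(\varepsilon)$ of $x_c^0$, is driven by $\varepsilon e^{St}v$, and has $y\equiv p^*$.

Its component $z_i$ is a solution of the zero dynamics bounded on $\mathbb R$, so it equals $\mathbf z_i(\varepsilon e^{St}v,\theta_i)$ by Assumption \ref{ass:mp}. By (\ref{agent}), $x_i$ and $u_i$ equal their steady-state values too. From now on, $\varrho$, $\hat\chi$ and $\hat u$ denote deviations from the equilibrium. Then
\begin{equation}
\label{scaled}
\col\{\hat\chi,\hat u\}=\Lambda\col\{\chi-\chi^0,u-u^0\},
\end{equation}
where $\chi$ and $u$ are analytic functions of $\varepsilon e^{St}v$ that do not depend on $\lambda$.

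\emph{Step 2:} Expand the controller state.

With $y\equiv p^*$, the controller reads
\begin{equation}
\label{lin}
\dot\varrho=A_c\varrho+B_c\hat\chi+\Delta_1(\varrho,\hat\chi),\qquad
\hat u=C_c\varrho+D_c\hat\chi+\Delta_2(\varrho,\hat\chi),
\end{equation}
where $\Delta_1,\Delta_2$ are $C^k$ and vanish at $0$ together with their first derivatives. An eigenvector of $A_c$ in $\ker C_c$, extended by zero plant components, is an eigenvector of the closed-loop Jacobian. Hence $(C_c,A_c)$ is detectable. Choose $L$ such that $A_c-LC_c$ is Hurwitz. Then
\begin{equation}
\label{inj}
\dot\varrho=(A_c-LC_c)\varrho+(B_c-LD_c)\hat\chi+L\hat u+(\Delta_1-L\Delta_2)(\varrho,\hat\chi).
\end{equation}

Let $\mathcal T$ be the class of trigonometric polynomials in $t$ whose coefficients are polynomials in $\lambda$ without constant term. By (\ref{scaled}), $\hat\chi$ and $\hat u$ have expansions in $\varepsilon$ with coefficients in $\mathcal T$. We claim that, for each $\lambda$ and uniformly in $t$,
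\begin{equation}
\label{expand}
\varrho=\sum\nolimits_{j=1}^k\varepsilon^j\varrho_j(t,\lambda)+o(\varepsilon^k),\qquad\varrho_j\in\mathcal T.
\end{equation}
Since $\varrho=O(\varepsilon)$, we have $\Delta_1,\Delta_2=o(\varepsilon)$. If $2\le j\le k$ and the expansion of $\varrho$ holds to order $j-1$, then Taylor's formula gives expansions of $\Delta_1,\Delta_2$ to order $j$. Their coefficients are sums of products of at least two elements of $\mathcal T$. In either case, the forcing term of (\ref{inj}) has an expansion to the next order. The bounded solution of a Hurwitz linear system is a bounded linear function of its forcing term, and this function preserves $\mathcal T$. Thus (\ref{expand}) follows by induction. We have also shown that the expansions of $\Delta_1,\Delta_2$ contain no term that is linear in $\lambda$.

\emph{Step 3:} Extract the term that is linear in one actuator gain.

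For $j\le k$, the terms of order $\varepsilon^j$ in (\ref{inj}) and in the output equation of (\ref{lin}) are identities between polynomials in $\lambda$, since they hold on an open set. Let $\rho(t)$ be the coefficient of the monomial $\lambda_i$ in $\varrho_j$. Neither $\hat\chi$ nor $\Delta_1,\Delta_2$ contributes to this monomial. Therefore
\[
\dot\rho=(A_c-LC_c)\rho+L\mathbf e_i\,\mathbf u_{ij}(e^{St}v,\theta_i),\qquad C_c\rho=\mathbf e_i\,\mathbf u_{ij}(e^{St}v,\theta_i),
\]
and so $\dot\rho=A_c\rho$. Given $\nu\in\Omega_i^k(\theta_i)$, choose $v$ and $j$ for which $e^{\imath\nu t}$ occurs in $\mathbf u_{ij}$. After normalization, the coefficient of $e^{\imath\nu t}$ in $\rho$ satisfies (\ref{eig}). The vectors $\rho_{i\nu}$ are linearly independent, since different $\nu$ give different eigenvalues, and for equal $\nu$ their images under $C_c$ are independent.
$\hfill\blacksquare$

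\begin{remark}
Theorem \ref{thm:imp} is a nonlinear counterpart of the internal model principle \cite{francis}. Higher harmonics of the exosystem are known to be needed when the nonlinear terms of the plant can be perturbed freely; see \cite{bdik,bin}. Here those terms are fixed and may be known exactly. Only the finitely many constants in (\ref{calib}) are uncertain. The theorem also shows that agents cannot share internal-model states, although they face the same exosystem.
\end{remark}

We can now characterize solvability for a given exosystem.

\begin{theorem}
\label{thm:iff}
Let Assumptions \ref{ass:graph} and \ref{ass:mp} hold. The following statements are equivalent.
\begin{enumerate}[a)]
\item For every admissible game and every $w\in\mathbb W$, there is a smooth local solution at $w$.
\item $\Omega_i(\theta)$ is finite for all $i\in\mathcal I$ and $\theta\in\Theta_i$.
\item For every admissible game, every $R>0$ and every compact $\mathbb V_0$, Problem \ref{prb} is solved by the distributed output-feedback controller (\ref{gen}), (\ref{law}) with suitable parameters.
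\end{enumerate}
In c), the parameters of (\ref{law}) can be chosen independently of the game.
\end{theorem}

\emph{Proof:}
Clearly c) implies a). Every $p\in\mathbb P$ is the NE of the admissible game $J_i=(y_i-p_i)^2/2$. Hence a) implies b), because Theorem \ref{thm:imp} bounds $|\Omega_i^k(\theta)|$ by $\dim\varrho$ for all $k$. We prove that b) implies c) in three steps, and omit the index $i$ in the first two.

\emph{Step 1:} Choose $\kappa_1$ and $\kappa_2$.

Let $\mu=(v,\theta,\lambda,\delta)$ range over $\mathbb V\times\Theta\times[1/2,2]\times[-1,1]$, where $\lambda,\delta$ refer to the actuator, and $\mathbb V$ is a compact invariant neighborhood of $\mathbb V_0\cup\{0\}$. The pair $(\Psi,M+G\Psi)$ is observable, since $M$ and $M+G\Psi$ have no common eigenvalue. By Lemma \ref{lem:unif} and $0\in\bar\Omega$, there is a smooth function $\tau(\mu)$ with
\[
\dot\tau=(M+G\Psi)\tau,\qquad\Psi\tau=\lambda\mathbf u+\delta.
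\]
Put $\bar z=z-\mathbf z$, $e=y-p$ and $\vartheta=({\rm d}/{\rm d}t+\kappa_1)^{r-1}e$, where $p$ is the constant in $\theta=(p,w)$. By the triangular structure, $(\bar z,e,\dots,e^{(r-1)})$ are global coordinates for the agent. With $\tilde\eta=\eta-\tau-\lambda G\vartheta$, we obtain
\begin{equation}
\label{err}
\dot{\tilde\eta}=M\tilde\eta+\lambda(MG\vartheta-G\Delta),\qquad
\dot\vartheta=\Delta+\Psi G\vartheta+\lambda^{-1}(\Psi\tilde\eta+\hat u-\Psi\eta),
\end{equation}
where $\Delta(\bar z,e,\dots,e^{(r-1)},\mu)$ is smooth and vanishes when $\bar z,e,\dots,e^{(r-1)}$ do.

First set $\vartheta=0$. If $r\ge2$, then $Y=\col\{e,\dot e/\kappa_1,\dots,e^{(r-2)}/\kappa_1^{r-2}\}$ satisfies $\dot Y=\kappa_1H_1Y$ with a fixed Hurwitz matrix $H_1$, and $Y(0)$ lies in a compact set independent of $\kappa_1\ge1$. By Assumption \ref{ass:mp} and Lemma \ref{lem:fast}, the $(\bar z,Y)$-system is exponentially stable on its set of initial values for large $\kappa_1$. If $r=1$, this is Assumption \ref{ass:mp} itself. Since $M$ is Hurwitz, the property persists when $\tilde\eta$ is appended, with initial values in any compact set.

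Now let $\hat u=\Psi\eta-\kappa_2\vartheta$, and apply Lemma \ref{lem:fast} to (\ref{err}) with the fast variable $\vartheta$. For large $\kappa_2$, the system with state $X=\col\{\bar z,e,\dots,e^{(r-2)},\tilde\eta,\vartheta\}$ is exponentially stable on its compact set $K$ of initial values, and hence on a compact neighborhood $K_1$ of $K\cup\{0\}$.

\emph{Step 2:} Choose the saturation and $\kappa_3$.

Choose $\sat$ to be inactive on all these trajectories that start near $K_1$. Consider (\ref{law}) with the generator output frozen at $p$, and put $Y_q=\kappa_3^{r-q}(e^{(q-1)}-\hat e_q)$. Then
\[
\dot Y=\kappa_3H_3Y+\mathbf e_r\,e^{(r)},
\]
where $H_3$ has characteristic polynomial $(s+1)^r$. Owing to the saturation, $\dot X$ and $e^{(r)}$ are bounded for $X\in K_1$, uniformly in $Y$ and $\kappa_3$. Also $Y(0)=O(\kappa_3^{r-1})$. Hence, for large $\kappa_3$, we have $X\in K_1$ and $\|Y\|\le1$ at time $\kappa_3^{-1/2}$. Both $\dot X$ and $e^{(r)}$ are Lipschitz in $Y$ uniformly in $\kappa_3\ge1$, so Lemma \ref{lem:fast} applies from this time on. Thus the agent with (\ref{law}) is exponentially stable on its set of initial values. No choice so far depends on the game.

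\emph{Step 3:} Choose $\gamma_1$.

Take $\theta_i=(p_i^*,w)$, collect the error states of all agents, and apply Lemma \ref{lem:fast} with the fast variable $\tilde{\mathbf p}$, using (\ref{genrate}). For large $\gamma_1$, the whole error system is exponentially stable on its set of initial values. This gives requirement b) of Problem \ref{prb}, and also Definition \ref{def:local}b). For $v=0$, the closed loop is smooth and autonomous, so exponential stability implies that its Jacobian is Hurwitz.
$\hfill\blacksquare$

\begin{remark}
The implication from b) to c) uses standard high-gain arguments \cite{khalil,teel,serrani}. Compared with \cite{litang}, it needs neither the measurement of $x_{2i},\dots,x_{ri}$ nor a polynomial condition on their steady states. The new part of Theorem \ref{thm:iff} is the converse. By Theorem \ref{thm:imp}, it also holds for each single game, at $\theta_i=(p_i^*,w)$. For generic $(p^*,w)$ we have $\Omega_i(\theta_i)\cup\{0\}=\bar\Omega_i$, so the internal models in (\ref{law}) exceed the lower bound of Theorem \ref{thm:imp} by at most one state per agent.
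\end{remark}

It remains to identify the agents that satisfy condition b) for all exosystems. For $\omega\in(0,\infty)^m$, the \emph{$m$-tone exosystem} generates all signals
\[
d(t)=\sum\nolimits_{j=1}^m\big(a_je^{\imath\omega_jt}+\bar a_je^{-\imath\omega_jt}\big),\qquad a_j\in\mathbb C^\ell.
\]

\begin{definition}
Agent $i$ is of \emph{cascade type} at $\theta$ if there is one polynomial cascade (\ref{casc}) such that, for every exosystem and every $v(0)$, its solution that is bounded on $\mathbb R$ has output $\mathbf u_i(v(t),\theta)$.
\end{definition}

\begin{theorem}
\label{thm:dich}
Let Assumption \ref{ass:mp} hold for every exosystem, and fix $i\in\mathcal I$ and $\theta\in\Theta_i$.
\begin{enumerate}[a)]
\item If the agent is of cascade type at $\theta$, then $\mathbf u_i(\cdot,\theta)$ is a polynomial for every exosystem, with a degree bound independent of the exosystem. In particular, $\Omega_i(\theta)$ is finite.
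\item Otherwise, there is $m_0$ such that, for every $m\ge m_0$ and almost every $\omega\in(0,\infty)^m$, the set $\Omega_i(\theta)$ is infinite for the $m$-tone exosystem.
\item Suppose that there is an integer $D\ge0$ such that $\mathbf u_i(v,\theta)=O(\|v\|^D)$ as $\|v\|\to\infty$, for every exosystem. Then b) holds with $m_0=2(D+1)(n_{z_i}+\ell r)$.
\end{enumerate}
\end{theorem}

\emph{Proof:}
a) The signal $\tilde d$ is linear in $v$. Since ${\rm Re}\,\beta_j<0$, the operator $\varphi\mapsto(\partial\varphi/\partial v)Sv-\beta_j\varphi$ is invertible on the homogeneous polynomials of each degree. Solving (\ref{casc}) successively shows that its bounded solution is a polynomial in $v$, whose degree is bounded in terms of the $Q_j$.

b) Suppose that $h(X^{(m)})$ is a polynomial for all $m$. Then Lemma \ref{lem:rigid} gives a polynomial cascade whose steady-state output has the same Taylor series as $\mathbf u_i(\cdot,\theta)$, for every exosystem. The two functions agree by analyticity, so the agent is of cascade type.

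Hence, if the agent is not of cascade type, some $h(X^{(m_0)})$ has infinitely many nonzero coefficients. The same is true for every $m\ge m_0$, as one sees by setting the additional amplitudes to zero. These coefficients are countably many nonzero rational functions of $s$. For almost every $\omega$, none of them vanishes at $s=\imath\omega$.

Write the Taylor series of $\mathbf u_i$ for the $m$-tone exosystem in the variables $a_j,\bar a_j$. The part that contains no $\bar a_j$ is $h(X^{(m)})$ at $s=\imath\omega$, with amplitudes $(1+\imath\omega_j)^ra_j$. It therefore has monomials of arbitrarily large degree $k$, and such a monomial has frequency at least $k\min_j\omega_j$. Distinct monomials in $a_j,\bar a_j$ are linearly independent functions of $v$, so these frequencies belong to $\Omega_i(\theta)$. Thus $\Omega_i(\theta)$ is unbounded.

c) Put $n_1=(D+1)n$, where $n=n_{z_i}+\ell r$. By the proof of b), it suffices to show that, if $h(X^{(2n_1)})$ is a polynomial, then so is every $h(X^{(m)})$. Specializing the $2n_1$ exponents to $\pm\imath\omega_j$ shows that $\mathbf u_i$ is a polynomial for every $n_1$-tone exosystem. Its degree is at most $D$ by the growth condition. Since $\omega$ is arbitrary, $h(X^{(n_1)})$ has degree at most $D$.

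Substitute $\sum_{j\ge1}\varepsilon^j\zeta_j$ for $\zeta$ and $\varepsilon\tilde d$ for $\tilde d$ in (\ref{inv}), and append the resulting equations for $\zeta_1,\dots,\zeta_D$ to (\ref{inv}). This gives an analytic system of the same form, of dimension $n_1$ and with a Hurwitz Jacobian. The response of $\zeta_j$ is the homogeneous part of $X^{(m)}$ of degree $j$. Consequently, the part of $h(X^{(m)})$ of degree above $D$ is the response of a single germ $\varphi(\zeta,\zeta_1,\dots,\zeta_D)$, which does not depend on $m$. This response vanishes for $m=n_1$. By Lemma \ref{lem:tone}b), applied to the enlarged system, it vanishes for every $m$.
$\hfill\blacksquare$

\begin{remark}
The growth condition in c) holds for all polynomial agents that satisfy (\ref{contr}), because then $\|\mathbf z_i\|\le(2/c)\sup_t\|f_{0i}(0,p,d(t),w)\|$. We do not know whether $m_0$ can be bounded in terms of the dimensions alone.
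\end{remark}

Theorems \ref{thm:imp}--\ref{thm:dich} together give the following classification.

\begin{theorem}
\label{thm:class}
Let Assumption \ref{ass:graph} hold, and let Assumption \ref{ass:mp} hold for every exosystem. Problem \ref{prb} is solvable for all exosystems, admissible games, $R$ and $\mathbb V_0$ if and only if every agent $i$ is of cascade type at every $\theta\in\Theta_i$. If, for a given admissible game, some agent is not of cascade type at $(p_i^*,w)$, then for every sufficiently large $m$ and almost every $m$-tone exosystem there is no smooth local solution at $w$.
\end{theorem}

\section{EXAMPLE}
\label{sec:ex}

The agents in the example of \cite{litang} have stable linear zero dynamics and polynomial $f_{1i},f_{2i}$, so they are of cascade type. Polynomial data alone are not enough. Consider
\begin{equation}
\label{cubic}
\dot z=-z-z^3+y+d,\qquad \dot y=z+u,
\end{equation}
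which satisfies (\ref{contr}), and let $d$ be a single tone of frequency $\omega>0$. Here $\mathbf u=-\mathbf z$. The part $Z(a)$ of the Taylor series of $\mathbf z$ that does not contain $\bar a$ solves
\[
\imath\omega\,aZ'(a)=-Z-Z^3+p+a.
\]
A constant $Z$ cannot cancel the term $a$. If $Z$ is a polynomial of degree $k\ge1$, nothing cancels the term of degree $3k$. Hence $Z$ is not a polynomial, and there are infinitely many harmonics for every $\omega$ and every $p$. By Theorem \ref{thm:imp}, a network that satisfies Assumption \ref{ass:mp} and contains (\ref{cubic}) has no smooth local solution, for any admissible game. Moreover, the order of a $C^k$ local solution must tend to infinity with $k$.

The second example shows that the number of tones in Theorem \ref{thm:dich} must grow with the dimension. Let $n_z=4m+1$ and
\[
\dot z_1=-z_1+d,\qquad \dot z_j=-z_j+z_{j-1}\ \ (2\le j\le n_z),\qquad
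\dot y=\sin\big(\det[z_{j+l+1}]_{j,l=0}^{2m}\big)+u.
\]
For $m$ tones, $\mathbf z_j=\sum_{q=1}^{2m}c_q(1+s_q)^{-j}$ for suitable $c_q$, where the $s_q$ are the numbers $\pm\imath\omega_1,\dots,\pm\imath\omega_m$. The Hankel matrix therefore has rank at most $2m$, and $\mathbf u\equiv0$. For $2m+1$ distinct tones, the linear map $v\mapsto\mathbf z$ is onto, by the Vandermonde determinant. Then $\mathbf u$ is bounded and nonconstant, so it is not a polynomial, and the agent is not of cascade type. Thus the smallest valid $m_0$ exceeds $m$, while Theorem \ref{thm:dich}c) with $D=0$ bounds it by $8m+4$.

\section{CONCLUSION}
\label{sec:con}

For analytic minimum-phase agents in lower-triangular form and admissible games, we characterized when an NE can be reached by a smooth, finite-dimensional, time-invariant controller with exponential stability and a calibration margin. For a given exosystem, the condition is that every steady-state input has finitely many harmonics, and a linear internal model then suffices. For agents that are minimum-phase for every exosystem, the condition holds for all exosystems exactly when the agents are of cascade type. To go beyond these classes, one has to give up exact convergence or at least one of the above requirements on the controller.

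\end{document}
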